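# Recursive Sparse Recovery in Large but Structured Noise with Fewer Measurements than Noise Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sequence of $s$-sparse vectors $S_t\in\mathbb R^n$ is observed through $M_t=A_t(S_t+L_t)$, where $L_t$ is large Gaussian noise confined to an unknown dense subspace of dimension $r$. Existing methods measure the noise and then remove it, so they need more than $r$ measurements per frame. We ask whether $r$ must appear in the measurement count at all. It must if $A_t$ does not depend on the data. If $A_t$ may depend on earlier frames, we show that $m=O(s\log n)$ measurements per frame suffice even when $r\gg m$. The dimension of the noise is then paid for in time, and we find the exact rate: for $s\log n\ll m\ll r$, the best achievable squared error decays as $\exp(-(1+o(1))\,mt/r^2)$. A polynomial-time algorithm attains this exponent with the signal present in every frame. It needs no training data, no initial subspace estimate and no bounds on the signal magnitudes, and its start-up time grows only logarithmically with $n$. The converse holds for every adaptive scheme.**

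## I. Introduction

Lois, Vaswani and Qiu [1] studied the recursive recovery of sparse vectors $S_t$ from undersampled measurements corrupted by large noise $L_t$ of low dimension $r$. In their imaging applications, signal and noise pass through the same $m\times n$ matrix $A$. Their algorithm estimates the subspace of $AL_t$ and projects the measurements away from it. The projection uses up $r$ of the $m$ measurements, and when $m\le r$ nothing is left.

These $r$ measurements are spent on a quantity that is then discarded. In a single-pixel camera, one of the applications in [1], the masks are programmable, so the projection could be applied before measuring. This suggests the model

$$M_t=A_t(S_t+L_t),$$

with $A_t$ chosen from past data. *Can $S_t$ then be recovered with $m\ll r$, and how quickly?*

There are two obstacles. First, no frame reveals more than a small part of the noise, so the masks must be made orthogonal to a subspace that is never seen whole. Second, masks that learn to cancel what they see may also learn to cancel the signal.

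### A. Related Work and Contribution

For $A=I$, the analysis in [2] has been developed into complete guarantees, such as that for NORST [3]. It assumes an initial subspace estimate, slow subspace change, a lower bound on most signal magnitudes, and that each index is active in an $O(1/f^2)$ fraction of frames, where $f$ is the condition number of the noise. The undersampled methods [1], [4], [5] and the compressive batch methods [6], [7] project out or reconstruct the low-rank part. All of them need more than $r$ measurements per frame on average.

With no sparse signal present, a covariance can be estimated from very few random measurements per sample, at rate $t^{-1/2}$ [8]. Adaptive designs for subspace estimation appear in [9], [10]. These methods estimate the subspace itself, so their sample sizes grow polynomially with $n$.

To our knowledge, Theorem 4.1 is the first guarantee of recovery to arbitrary accuracy in unknown $r$-dimensional noise with $m<r$. It makes no assumption on the algorithm's own estimates, whereas [1] does. Theorem 4.3 shows that its exponent is optimal, including the constant.

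Several ingredients are borrowed. Subtracting learned combinations of reference channels is adaptive noise cancelling [11]. Using a random subset of the references in each update is standard in partial-update filtering and limited-attribute regression [12], [13]. Signal cancellation, and its cure by removing the signal from the adaptation, are discussed in [14], and weight constraints in [15]. Our cleaning step is model-based hard thresholding [16] with row and column sparsity as in [17]. The converse uses the vector field of Efron and Morris [18] in an argument of van Trees type.

The new steps are Lemma 5.1, which shows that leaked noise cannot pass for signal, the constraints that preserve restricted isometry during learning, and the information recursion of Lemma 5.4.

### B. Notation

We write $M'$ for the transpose, $M^\dagger$ for the pseudo-inverse, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The columns of the identity indexed by $T$ form $I_T$, and $I_i$ is its $i$-th column. For a random variable $x$, $\|x\|_{L^p}=(\mathbf E|x|^p)^{1/p}$. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants that depend only on $\varepsilon$.

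**Definition 1.1.** *The restricted isometry constant $\delta_k(W)$ is the maximum of $\big|\|Wx\|^2-1\big|$ over $k$-sparse unit vectors $x$.*

**Definition 1.2.** *A* normalized Gaussian matrix *with $\ell$ rows has $n$ columns and independent $N(0,1/\ell)$ entries.*

## II. Problem Formulation and Model Assumptions

At each time $t\ge1$ the algorithm chooses $A_t\in\mathbb R^{m\times n}$, using $M_1,\dots,M_{t-1}$ and its own randomness. It then receives $M_t=A_t(S_t+L_t)$ and immediately outputs $\hat S_t$.

### A. Model on $L_t$

1. $L_t=Pa_t$, where $P$ is an unknown $n\times r$ matrix with $P'P=I$.
2. The $a_t$ are independent $N(0,\Lambda)$ vectors, where $\Lambda$ is unknown and $\lambda^-I\preceq\Lambda\preceq\lambda^+I$. Let $f:=\lambda^+/\lambda^-$.
3. The subspace is dense: $\kappa_1(P):=\max_i\|P'I_i\|\le\kappa$.

We treat one period during which the subspace is constant. If it changes at known times, as in [1], the algorithm is restarted. The changes may be arbitrary, since no initial estimate is used.

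### B. Model on $S_t$

The $S_t$ are deterministic and $s$-sparse, with arbitrary nonzero values. Time is divided into blocks of $\alpha$ frames. Within a block, each index belongs to at most $b\alpha$ of the supports.

The algorithm knows $r,s,\alpha,b,\kappa,\lambda^-$ and $\lambda^+$.

### C. The Leak of a Sensing Matrix

**Definition 2.1.** *The* leak *of a fixed matrix $W$ is $\Delta(W):=\mathbf E\|WL_t\|^2=\|WP\Lambda^{1/2}\|_F^2$.*

Our aim is to drive the leak to zero while keeping $\delta_k(W)$ small. In the algorithm and its analysis we rescale the data so that $\lambda^-=1$. Then $\|WP\|_F^2\le\Delta(W)$.

## III. Recursive Nulled CS

The $m$ rows of $A_t$ are split into $q$ *signal rows* and $p=m-q$ *probes*. The signal rows have the form $\bar W-KR$, where $R$ is an $\ell\times n$ reference matrix and $K$ is learned. The probes are rows of $R$. All parameters are set in Definition 4.2.

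### A. The Block Update

Let $\mathcal H(Z)$ be a best Frobenius-norm approximation of the $n\times\alpha$ matrix $Z$ with at most $s$ nonzeros per column and $b\alpha$ per row. Computing it is a maximum-weight degree-constrained bipartite matching problem, which takes polynomial time.

**Algorithm 1** (one block, given $\bar W$, $R$, $K$, a convex set $\mathcal K$ and a step size $\eta$)

1. *Measure.* Let $W=\bar W-KR$. For each $t$ in the block, draw a uniform $p$-subset $G_t$ of $\{1,\dots,\ell\}$. Measure $y_t=W(S_t+L_t)$ and $v_t=I_{G_t}'R(S_t+L_t)$.
2. *Recover.* Run $30s$ steps of orthogonal matching pursuit on $(W,y_t)$. Keep the $s$ largest entries and output the result as $\hat S_t$.
3. *Clean.* At the end of the block, set $Y=[y_t]$ and $X=[\hat S_t]$. Repeat $X\leftarrow\mathcal H(X+W'(Y-WX))$ a total of $\omega$ times. Call the result $\tilde S$.
4. *Update.* Compute
$$z_t=\frac{\ell}{p}I_{G_t}\big(v_t-I_{G_t}'R\tilde S_t\big),\qquad \Gamma=\frac1\alpha\sum_t(y_t-W\tilde S_t)z_t'.$$
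Replace $K$ by the Frobenius projection of $K+\eta\Gamma$ onto $\mathcal K$.

The projections used below are second-order cone programs. As usual, we treat them as solved exactly.

### B. ReNuCS

Phase 1 makes the leak small. Phase 2 constructs references in which the noise is nearly white. Phase 3 uses them to cancel the noise at the optimal rate.

**Algorithm 2** (Recursive Nulled CS)

1. *Acquisition.* Draw a normalized Gaussian $W_0$ with $q$ rows. For each stage $j=0,\dots,J-1$:
   - Draw a fresh normalized Gaussian $R$ with $\ell_j$ rows, and let
   $$\mathcal K_j=\Big\{K:\ \|K\|_F\le2\rho_j,\ \ \max_i\|KRI_i\|\le\frac{2^{-j}}{100\sqrt k}\Big\}.$$
   - Starting from $K=0$, run $N_j$ blocks of Algorithm 1 with $\bar W=W_j$, $\mathcal K=\mathcal K_j$ and $\eta=1/(2D_j)$.
   - Set $W_{j+1}=W_j-\bar KR$, where $\bar K$ is the average of the matrices $K$ used in these blocks.
2. *Whitening.* Keep the signal rows equal to $W_J$, and output $\hat S_t$ as before.
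   - Draw a normalized Gaussian $R_*$ with $\ell_*$ rows. Split its rows into $\lceil \ell_*/\lfloor p/2\rfloor\rceil$ groups of size at most $p/2$.
   - Probe each ordered pair of groups for $\beta$ frames. Subtract the contribution of $\hat S_t$ and form the empirical cross-moment matrix of the two groups.
   - Assemble these matrices into an $\ell_*\times\ell_*$ matrix and symmetrize it to get $\hat\Xi$. Let $V$ and the diagonal matrix $\Theta$ hold its top $r$ eigenvectors and eigenvalues. Wait until the current block ends.
3. *Cancellation.* Starting from $K=0$, run Algorithm 1 indefinitely with
$$\bar W=W_J,\quad R=\Theta^{-1/2}V'R_*,\quad \mathcal K=\{\|K\|_F\le2n^{-5}\},\quad \eta=p\alpha/r^2.$$

## IV. Performance Guarantees

The first theorem assumes that (a) $m$ meets the ordinary compressed sensing budget, (b) the noise subspace is dense, and (c) no index is active too often. It concludes that, after a start-up period, the squared error falls by a factor $e$ about every $r^2/m$ frames.

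**Theorem 4.1.** *For every $\varepsilon\in(0,1/4)$ there is $c=c(\varepsilon)>0$ with the following property. Assume the model of Section II, and suppose that*

1. *$c^{-1}s\log n\le m\le cr$;*
2. *$\kappa^2\le c/s$ and $f\le n$;*
3. *$b\le c$ and $\alpha\le cr^2/m$.*

*Then Phases 1 and 2 of Algorithm 2 end at times*

$$t_1\le C_\varepsilon\, f\,(1+rs\kappa^2)\,\alpha s\,\frac{r^2}{m}\log n,\qquad t_2\le t_1+C_\varepsilon\frac{f^2r^3}{m^2},$$

*and there is an event $\mathcal G$ of probability at least $1-\varepsilon$ such that, for all $t>t_1$,*

$$\mathbf E\big[\mathbf 1_{\mathcal G}\|\hat S_t-S_t\|^2\big]\le C\lambda^-n^{-10}\exp\Big(-(1-\varepsilon)\frac{m}{r^2}\max(t-t_2,0)\Big).$$

**Definition 4.2.** *Let $C_*$ be a sufficiently large absolute integer constant.*

1. *$\theta=\varepsilon/C_*$, $\ k=\lceil C_*/\theta^2\rceil s$, $\ \omega=\lceil\log(C_*/\theta)\rceil$ and $q=\lceil\theta m\rceil$.*
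2. *$\chi=1+10^4rk\kappa^2$, $\ \rho_0=2\sqrt r$, and $\rho_j=4^{-j}\sqrt{r/\chi}$ for $j\ge1$. Let $J$ be the first $j\ge1$ with $\rho_j\le n^{-5}$.*
3. *$\ell_j=\lceil C_*(r+4^j\rho_j^2k\log n)\rceil$ and $D_j=80f(\ell_j/p)(r/\alpha+\rho_j^2)$.*
4. *$N_0=\lceil2^{12}\chi D_0/\varepsilon\rceil$, and $N_j=\lceil256D_j\rceil$ for $j\ge1$.*
5. *$\ell_*=C_*r$ and $\beta=\lceil C_*f^2\ell_*/\theta^2\rceil$.*

The second theorem shows that feedback is necessary and that no use of it gives a better exponent.

**Theorem 4.3.** *Let $m\le r-2$, $d=r-m-1$ and $n\ge Cr$. Fix any algorithm and any time $t$. There exist $P$ and $\Lambda$ with $0.8I\preceq\Lambda\preceq1.25I$ and $\kappa_1(P)^2\le C(r+\log n)/n$, and a signal that vanishes except for one entry of $S_t$, such that with probability at least $1/4$,*

$$\|\hat S_t-S_t\|^2\ge\frac{d}{8m}\exp\Big(-\frac{(m+1)(t-1)}{d^2}\Big).$$

*If the sensing matrices do not depend on the data, this holds without the exponential factor.*

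**Sharpness.** The instances in Theorem 4.3 are covered by Theorem 4.1 when conditions 1 and 3 hold, $b\alpha\ge1$ and $n\ge C_\varepsilon rs$. Condition 2 already forces $n$ to be of at least this order, because $\kappa_1(P)^2\ge r/n$. Under condition 1, $(m+1)/d^2\le(1+\varepsilon)m/r^2$. Hence the minimax decay exponent lies between $(1-\varepsilon)m/r^2$ and $(1+\varepsilon)m/r^2$. To first order, neither the sparse signal nor the condition number lowers it.

**Assumptions.** With $\kappa^2=\mu r/n$, the denseness condition is the usual robust PCA requirement $s\le cn/(\mu r)$. Condition 3 permits slowly changing supports. For example, a block of $s$ indices that advances by one index per frame satisfies it with $\alpha=\lceil s/c\rceil$.

**Start-up time.** By Theorem 4.3, squared error $n^{-10}$ requires $\Omega((r^2/m)\log n)$ frames. Thus $t_1$ is optimal up to the factor $f(1+rs\kappa^2)\alpha s$. We do not know whether this factor, or the length of Phase 2, is necessary. For large $n$, the start-up takes fewer than $n$ scalar measurements in total, so the noise is cancelled without learning $P$.

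## V. Proofs

Theorem 4.1 rests on two facts. The cleaning step removes the signal with an error much smaller than the leak (Lemmas 5.1 and 5.2). As a result, the update behaves almost as it would with no signal present (Lemma 5.3). Theorem 4.3 rests on a feedback inequality: a deep null requires much Fisher information, and information arrives only in proportion to the depth of the current null (Lemma 5.4).

In Sections V-A to V-D we assume the hypotheses of Theorem 4.1, with $c$ small in terms of $\theta$. In particular, $n\ge r\ge m$ are as large as needed, $q\ge C_*k\log n$, and $p\ge(1-2\theta)m$.

### A. Standard Facts

**(F1)** If $\delta_{31s}(W)\le1/3$ and $x$ is $s$-sparse, then $30s$ steps of orthogonal matching pursuit on $Wx+w$ return $x$ to within $C\|w\|$ [19]. Truncation to $s$ entries at most doubles the error. So $\delta_k(W)\le1/8$ implies $\|\hat S_t-S_t\|\le C_0\|WL_t\|$ for an absolute constant $C_0$.

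**(F2)** For independent standard Gaussian vectors $g,\tilde g$, let $\mathcal T\varphi(g)=\mathbf E_{\tilde g}\,\varphi(\sqrt{1/3}\,g+\sqrt{2/3}\,\tilde g)$. Then $\|\mathcal T\varphi\|_{L^4}\le\|\varphi\|_{L^2}$ [20].

**(F3)** A seminorm $N$ of a standard Gaussian vector satisfies $\mathbf EN^4\le5(\mathbf EN^2)^2$. Indeed, its squared Lipschitz constant is at most $\mathbf EN^2$, and the Gaussian Poincaré inequality applies to $N^2$.

**(F4)** Let $R$ be normalized Gaussian with $\ell\ge Ck\log n$ rows. With probability at least $1-n^{-10}$, $\delta_k(R)\le0.01$ and $R$ at most doubles the norms of $2n$ prescribed vectors. If also $\ell\ge Cr$, then with the same probability the singular values of $RP$ lie in $[1/2,2]$. For fixed $K$ and standard Gaussian $g$, $\Pr(\|Kg\|>(1+x)\|K\|_F)\le e^{-x^2/2}$. See [21].

### B. The Cleaning Step

Fix $W$ with $\delta_k(W)\le1/8$, and write $\Delta=\Delta(W)$. Let $S$ and $L$ be the $n\times\alpha$ signal and noise matrices of one block, with $L_t=P\Lambda^{1/2}g_t$ for independent standard Gaussian $g_t$. Define

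$$\nu=\max_\Omega\|(W'WL)_\Omega\|_F,$$

where $\Omega$ ranges over sets of entries with at most $2s$ per column and $2b\alpha$ per row.

In any single frame, the leaked noise may look exactly like a sparse signal. The analysis in [1] excludes this by an incoherence assumption on the algorithm's subspace error. The next lemma shows that over a block no such assumption is needed.

**Lemma 5.1.** $\mathbf E\nu^2\le24(\sqrt b+s/k)\,\alpha\Delta$.

*Proof.* Let $\xi(g)=W'WP\Lambda^{1/2}g$, and let $\psi(g)$ retain its $k$ entries of largest magnitude. Restricted isometry gives $\mathbf E\|\psi\|^2\le2\Delta$. Also $\|\xi-\psi\|_\infty\le\|\psi\|/\sqrt k$. Since $\xi$ is linear,

$$\xi=\sqrt3\,\mathcal T\xi=\sqrt3\,\mathcal T\psi+\sqrt3\,\mathcal T(\xi-\psi).$$

By Jensen's inequality, $\mathbf E\|\mathcal T(\xi-\psi)\|_\infty^2\le2\Delta/k$. The column constraint therefore gives

$$\mathbf E\max_\Omega\sum_{(i,t)\in\Omega}\big(\mathcal T(\xi-\psi)_i(g_t)\big)^2\le4(s/k)\alpha\Delta.$$

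For the other term, the row constraint and Cauchy–Schwarz give

$$\sum_{t:(i,t)\in\Omega}\big(\mathcal T\psi_i(g_t)\big)^2\le\sqrt{2b\alpha}\,\Big(\sum_{t}\big(\mathcal T\psi_i(g_t)\big)^4\Big)^{1/2}.$$

The right side does not depend on $\Omega$. By Jensen's inequality and (F2), its mean is at most $\sqrt{2b}\,\alpha\,\mathbf E\psi_i^2$. Summing over $i$ and combining the two terms gives $\mathbf E\nu^2\le6(2\sqrt{2b}+4s/k)\alpha\Delta$. ∎

**Lemma 5.2.** *The error $e=S-\tilde S$ has $2s$-sparse columns, does not depend on the sets $G_t$, and satisfies $\big\|\|e\|_F\big\|_{L^4}\le\theta\sqrt{\alpha\Delta}$.*

*Proof.* The first two claims hold by construction. Consider one iteration $X^+=\mathcal H(Z)$, where

$$Z-S=(I-W'W)(X-S)+W'WL.$$

Let $\Omega$ be the union of the supports of $X^+$ and $S$. Since $S$ is feasible for $\mathcal H$, we have $\|X^+-Z\|_F\le\|S-Z\|_F$. The matrices $X^+$ and $S$ agree outside $\Omega$, so the same inequality holds on $\Omega$. Hence

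$$\|X^+-S\|_F\le2\|(Z-S)_\Omega\|_F\le2\delta_{3s}(W)\|X-S\|_F+2\nu.$$

Iterating and using (F1), we get $\|e\|_F\le4^{-\omega}C_0\|WL\|_F+3\nu$. By (F3) and Lemma 5.1, the $L^4$ norm of the right side is at most

$$C\big(4^{-\omega}+b^{1/4}+\sqrt{s/k}\big)\sqrt{\alpha\Delta}\le\theta\sqrt{\alpha\Delta}.\qquad∎$$

### C. The Update Step

**Lemma 5.3.** *Consider one block of Algorithm 1, conditionally on the past. Suppose that:*

- *$\ell\ge r$, $\ \|RP\Lambda^{1/2}\|\le\sigma$, and $\|Rx\|\le6\|x\|$ for all $k$-sparse $x$;*
- *there is $K^*\in\mathcal K$ such that $W^*=\bar W-K^*R$ satisfies $W^*P=0$;*
- *$\delta_k(W)\le1/8$ and $\delta_k(W^*)\le1/8$.*

*Let $H$ and $H^+$ be the values of $K^*-K$ before and after the block. Then, for an absolute constant $C_1$,*

$$\mathbf E\|H^+\|_F^2\le\|H\|_F^2-2\eta(1-C_1\theta)\Delta+\eta^2(1+C_1\theta)\frac\ell p\Big(\frac{\sigma^2r}{\alpha}+\Delta\Big)\Delta.\tag{1}$$

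*Proof.* Projection onto $\mathcal K$ does not increase the distance to $K^*$. So it suffices to bound $\mathbf E\langle\Gamma,H\rangle$ from below and $\mathbf E\|\Gamma\|_F^2$ from above.

Put $U=L+e$, with columns $u_t$, so that $y_t-W\tilde S_t=Wu_t$. Given $L$, the $z_t$ are independent, with mean $Ru_t$ and $\mathbf E[\|z_t\|^2\mid L]=(\ell/p)\|Ru_t\|^2$. Thus

$$\bar\Gamma:=\mathbf E[\Gamma\mid L]=\alpha^{-1}WU(RU)'.$$

Since $HR=W-W^*$, we have $HRL=WL$. Moreover, $\|We\|_F$, $\|HRe\|_F$ and $\|Re\|_F$ are all at most $6\|e\|_F$. By Lemma 5.2,

$$\mathbf E\langle\Gamma,H\rangle=\alpha^{-1}\mathbf E\langle WL+We,\ WL+HRe\rangle\ge(1-C\theta)\Delta.$$

Next, $\mathbf E\|\Gamma-\bar\Gamma\|_F^2\le\frac{\ell}{p\alpha^2}\mathbf EQ^2$, where

$$\begin{aligned}Q&:=\Big(\sum_t\|Wu_t\|^2\|Ru_t\|^2\Big)^{1/2}\\&\le\sigma\Big(\sum_t\|WL_t\|^2\|g_t\|^2\Big)^{1/2}+\sigma\|We\|_F\max_t\|g_t\|+\|WU\|_F\|Re\|_F.\end{aligned}$$

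The first term has $L^2$ norm exactly $\sigma\sqrt{\alpha(r+2)\Delta}$. Since $\alpha\le r^2$, the $L^4$ norm of $\max_t\|g_t\|$ is at most $C\sqrt r$. By (F3) and Lemma 5.2, that of $\|WU\|_F$ is at most $C\sqrt{\alpha\Delta}$. Hölder's inequality and $r\ge1/\theta$ give

$$\|Q\|_{L^2}\le(1+C\theta)\sigma\sqrt{\alpha r\Delta}+C\theta\alpha\Delta.$$

For the conditional mean,

$$\|\bar\Gamma\|_F\le\alpha^{-1}\|WU\|_F\big(\sigma\|[g_1\cdots g_\alpha]\|+6\|e\|_F\big).$$

Its $L^2$ norm is at most $C\sqrt{\Delta/\alpha}\,(\sigma\sqrt{\alpha+r}+\theta\sqrt{\alpha\Delta})$. Conditions 1 and 3 give $\alpha+r\le2cr^2/m\le\theta^2r\ell/p$. Adding the two estimates,

$$\big\|\|\Gamma\|_F\big\|_{L^2}\le\sqrt{\ell\Delta/p}\,\Big((1+C\theta)\sigma\sqrt{r/\alpha}+C\theta\sqrt\Delta\Big).$$

Squaring and applying Cauchy–Schwarz gives the last term of (1). ∎

We take $C_*$ large enough that $C_1\theta\le1/4$.

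### D. Proof of Theorem 4.1

**Restricted isometry is preserved.** Call $W_0$ *good* if

$$\delta_k(W_0)\le0.01,\qquad \|W_0P\|_F\le\rho_0,\qquad \max_i\|W_0PP'I_i\|\le2\kappa.$$

By (F4), this fails with probability at most $n^{-10}$.

If $K\in\mathcal K_j$ and $x$ is a $k$-sparse unit vector, then

$$\|KRx\|\le\|x\|_1\max_i\|KRI_i\|\le2^{-j}/100.$$

So every matrix $W_j-KR$ with $K\in\mathcal K_j$ differs from $W_0$ by at most $0.02$ on such vectors. If $W_0$ is good, any matrix that differs from it by at most $0.04$ in this sense has $\delta_k\le1/8$.

**Each stage contains an exact canceller.** Condition on the history before stage $j$. Suppose that $W_0$ is good and $\|W_jP\|_F\le\rho_j$. Put $K^*=W_jP(RP)^\dagger$. Call $R$ *good* if $\delta_k(R)\le0.01$, the singular values of $RP$ lie in $[1/2,2]$, and $K^*\in\mathcal K_j$.

The first two properties follow from (F4). They imply $(W_j-K^*R)P=0$ and

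$$\|K^*\|_F\le2\|W_jP\|_F\le2\rho_j.$$

To check the column constraints, write

$$K^*RI_i=W_jPP'I_i+K^*R(I-PP')I_i.$$

The first term has norm at most $2\kappa$ if $j=0$, and at most $\rho_j\kappa\le4^{-j}/(100\sqrt k)$ if $j\ge1$. In both cases this is at most $2^{-j}/(200\sqrt k)$.

Because $R$ is fresh, $R(I-PP')$ is independent of $RP$, and hence of $K^*$. By (F4), except with probability $n^{-10}$, the second term has norm at most

$$12\rho_j\sqrt{(\log n)/\ell_j}\le\frac{2^{-j}}{200\sqrt k}$$

for all $i$. Thus $R$ is good except with probability $3n^{-10}$.

**Phase 1.** For good $R$, Lemma 5.3 applies with $\sigma^2=4f$. On $\mathcal K_j$ we have $\Delta\le4f\|H\|_F^2\le64f\rho_j^2$. With $\eta=1/(2D_j)$, inequality (1) becomes

$$\mathbf E\|H^+\|_F^2\le\|H\|_F^2-\eta\Delta.$$

Sum over the $N_j$ blocks and use the convexity of $\Delta$. Conditionally on the start of the stage and on $R$, this gives

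$$\mathbf E\,\Delta(W_{j+1})\le\frac{\|K^*\|_F^2}{\eta N_j}\le\frac{8D_j}{N_j}\|W_jP\|_F^2.\tag{2}$$

Let $\mathcal E_j$ be the event that $W_0$ and the references of stages $0,\dots,j$ are good, and that $\Delta(W_i)\le\rho_i^2$ for $1\le i\le j$. Let $x_j=\mathbf E[\mathbf 1_{\mathcal E_{j-1}}\Delta(W_j)]$. By (2) and $\|W_jP\|_F^2\le\Delta(W_j)$,

$$x_1\le\varepsilon\rho_1^2/8,\qquad x_{j+1}\le x_j/32\quad(j\ge1).$$

Since $\rho_{j+1}^2=\rho_j^2/16$ for $j\ge1$, Markov's inequality gives

$$\sum_{j=1}^J\Pr\big(\mathcal E_{j-1},\ \Delta(W_j)>\rho_j^2\big)\le\sum_{j=1}^J x_j/\rho_j^2\le\varepsilon/4.$$

There are $J\le C\log n$ stages. So, with probability at least $1-\varepsilon/2$, $W_0$ is good and $\Delta(W_J)\le n^{-10}$. This event is determined at time $t_1$. On it, (F1) gives the claimed error bound for $t_1<t\le t_2$.

To bound the duration, note that $D_j\ge1$ and

$$\alpha D_j\le Cf\frac{r^2}{m}(1+4^{-j}k\log n)(1+16^{-j}\alpha).$$

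Hence $t_1=\alpha\sum_jN_j\le C_\varepsilon f(r^2/m)(\chi\alpha k\log n+J)$, which is the stated bound.

**Phase 2.** Condition on the success of Phase 1 and on $R_*$ satisfying (F4). The matrix $\Xi=R_*P\Lambda P'R_*'$ has rank $r$, and its nonzero eigenvalues lie in $[1/4,4f]$.

Let $\Xi_0$ be the assembled matrix, before symmetrization, that would result if $\hat S_t=S_t$. Fix unit vectors $x,y$, and split them into pieces $x_{(i)},y_{(i)}$ according to the groups. Then $x'(\Xi_0-\Xi)y$ is a sum of independent centered variables. The pair of groups $(i,j)$ contributes $\beta$ of them, each with sub-exponential norm at most $Cf\|x_{(i)}\|\|y_{(j)}\|/\beta$.

These norms are at most $Cf/\beta$, and their squares sum to at most $Cf^2/\beta$. Bernstein's inequality [21] and a union bound over $1/4$-nets give

$$\Pr\big(\|\Xi_0-\Xi\|>\theta/16\big)\le2\cdot9^{2\ell_*}\exp\big(-\beta\theta^2/(Cf^2)\big)\le e^{-\ell_*}.$$

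By (F1), $\mathbf E\|R_*(S_t-\hat S_t)\|^2\le Cn^{-10}$. Also $\mathbf E\|R_*L_t\|^2\le4rf\le4n^2$. Thus the recovery errors change each of the at most $Cn^2$ submatrices by at most $Cn^{-4}$ in expected norm. By Markov's inequality, their total effect exceeds $\theta/16$ with probability at most $Cn^{-2}/\theta$.

Let $\mathcal G$ be the event that Phase 1 succeeds, $R_*$ satisfies (F4), and $\|\hat\Xi-\Xi\|\le\theta/8$. We have shown that $\Pr(\mathcal G)\ge1-\varepsilon$.

On $\mathcal G$, Weyl's inequality gives $\Theta\succeq I/8$. Since $V'\hat\Xi V=\Theta$, the matrix $R=\Theta^{-1/2}V'R_*$ satisfies

$$\|RP\Lambda P'R'-I\|\le\theta,\qquad \|Rx\|\le6\|x\|\ \text{ for $k$-sparse }x.\tag{3}$$

The phase lasts at most $C(r/m)^2\beta+\alpha\le C_\varepsilon f^2r^3/m^2$ frames.

**Phase 3.** Work on $\mathcal G$. By (3), the square matrix $RP$ is invertible. Put $K^*=W_JP(RP)^{-1}$. For $H=K^*-K$,

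$$(1-\theta)\|H\|_F^2\le\Delta(W_J-KR)\le(1+\theta)\|H\|_F^2.\tag{4}$$

Taking $K=0$ shows that $\|K^*\|_F^2\le2n^{-10}$, so $K^*\in\mathcal K$. For $K\in\mathcal K$ and $k$-sparse unit $x$, we have $\|KRx\|\le12n^{-5}\le0.02$. So restricted isometry persists.

On $\mathcal K$ we also have $\Delta\le32n^{-10}\le\theta r/\alpha$. Apply (1) with $\ell=r$, $\sigma^2=1+\theta$ and $\eta=p\alpha/r^2$:

$$\mathbf E\|H^+\|_F^2\le\|H\|_F^2-(1-C\theta)\eta\Delta\le\Big(1-(1-\varepsilon)\frac{m\alpha}{r^2}\Big)\|H\|_F^2.$$

The last step uses (4), $p\ge(1-2\theta)m$ and $\theta=\varepsilon/C_*$.

Iterate over the blocks completed before time $t$, and then apply (4) and (F1). The incomplete block costs a factor of at most $e^{m\alpha/r^2}\le2$. This proves Theorem 4.1. ∎

### E. Proof of Theorem 4.3

We may assume that $A_tA_t'=I$. Otherwise, replace $A_t$ by $m$ orthonormal rows whose span contains its rows. The new measurements determine the old ones.

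Draw $F\in\mathbb R^{n\times r}$ with independent $N(0,1)$ entries, and let $L_u=Fg_u/\sqrt n$. Set $X_u=A_uF$, and take $S_u=0$ for $u<t$.

**Lemma 5.4.** *For every adaptive design,*

$$\mathbf E\operatorname{tr}\big[(X_tX_t')^{-1}\big]\le\bar h:=\frac{2m}{d}\exp\Big(\frac{(m+1)(t-1)}{d^2}\Big).$$

*Proof.* Condition on the algorithm's internal randomness. First add independent $N(0,\zeta I)$ noise to the rescaled observations $y_u=\sqrt nM_u$, where $\zeta>0$. Given $F$ and the past, $y_u$ is then $N(0,\Sigma_u)$, with $\Sigma_u=X_uX_u'+\zeta I$.

Let $\pi_u$ be the density of $y_1,\dots,y_u$ given $F$, and define

$$h_u=\mathbf E\operatorname{tr}\Sigma_u^{-1},\qquad Z_u=\nabla_F\log\pi_u,\qquad \mathcal I_u=\mathbf E\|Z_u\|_F^2,\qquad\mathcal I_0=0.$$

*Information gained from one frame.* Given $F$ and the past, $\gamma=\Sigma_u^{-1/2}y_u$ is standard Gaussian, and

$$Z_u-Z_{u-1}=A_u'\Sigma_u^{-1/2}(\gamma\gamma'-I)\Sigma_u^{-1/2}X_u.$$

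This is a martingale difference. Since $\|\Sigma_u^{-1/2}X_u\|\le1$ and $\mathbf E(\gamma\gamma'-I)^2=(m+1)I$,

$$\mathcal I_u\le\mathcal I_{u-1}+(m+1)h_u.\tag{5}$$

*Information needed for a null.* Fix $y_1,\dots,y_{u-1}$, which fixes $A_u$, and drop the subscript $u$. Consider the vector field $\Psi(F)=A'\Sigma^{-1}X$. It satisfies

$$\|\Psi\|_F^2\le\operatorname{tr}\Sigma^{-1},\qquad\langle\Psi,F\rangle=\operatorname{tr}(X'\Sigma^{-1}X)\le m.$$

The derivative of $\Sigma^{-1}X$ in a direction $\dot X$ is $\Sigma^{-1}\dot X-\Sigma^{-1}(\dot XX'+X\dot X')\Sigma^{-1}X$. Taking the trace of this linear map and using $AA'=I$, we get

$$\operatorname{div}\Psi=\big(r-\operatorname{tr}(X'\Sigma^{-1}X)\big)\operatorname{tr}\Sigma^{-1}-\|\Psi\|_F^2\ge d\operatorname{tr}\Sigma^{-1}.$$

Integrate by parts in $F$ against $\pi_{u-1}$ times the Gaussian prior, and then integrate over the observations. This is justified because $\zeta>0$ makes $\Psi$, its divergence and $\pi_{u-1}$ smooth and bounded, and $\mathcal I_{u-1}$ is finite by (5). We obtain

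$$d\,h_u\le\mathbf E\langle\Psi,F-Z_{u-1}\rangle\le m+\sqrt{h_u\mathcal I_{u-1}}\le m+\frac{d\,h_u}{2}+\frac{\mathcal I_{u-1}}{2d}.$$

*The recursion.* Put $w_u=2m/d+\mathcal I_u/d^2$. The last inequality says that $h_u\le w_{u-1}$. Then (5) gives $w_u\le(1+(m+1)/d^2)\,w_{u-1}$, so $h_t\le\bar h$.

Finally, let $\zeta\to0$. For each fixed observation sequence, every $X_u$ has full row rank for almost every $F$. By induction on $u$, the noiseless model therefore has a joint density, and it is the almost-everywhere limit of the regularized densities. Fatou's lemma completes the proof. ∎

Now let $S_t=\pm\tau I_i$, with a uniform sign, a uniform index $i$ and $\tau^2=1/(4\bar h)$. Reveal $F$ and $i$ to the estimator after $A_t$ has been chosen. The observation $M_t$ is Gaussian with mean $\pm\tau A_tI_i$ and covariance $X_tX_t'/n$. Define

$$B=n\,I_i'A_t'(X_tX_t')^{-1}A_tI_i.$$

Averaging over $i$ and using Lemma 5.4 gives $\mathbf EB\le\bar h$. Every test of the sign therefore errs with probability at least

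$$\mathbf E\Pr\big(N(0,1)>\tau\sqrt B\mid B\big)\ge\frac12-\frac{\tau\sqrt{\bar h}}{\sqrt{2\pi}}\ge0.3.$$

If $\|\hat S_t-S_t\|<\tau$, then the sign of $(\hat S_t)_i$ is correct. Hence $\Pr(\|\hat S_t-S_t\|\ge\tau)\ge0.3$.

For $n\ge Cr$, with probability at least $0.99$, the singular values of $F/\sqrt n$ lie in $[0.9,1.1]$ and every row of $F$ has squared norm at most $C(r+\log n)$ [21]. For such $F$, the decomposition $FF'/n=P\Lambda P'$ has the properties stated in the theorem. So some fixed such $F$, index and sign give $\|\hat S_t-S_t\|\ge\tau$ with probability at least $0.29$.

If $A_t$ does not depend on the data, then $X_t$ is a standard Gaussian matrix. The inverse Wishart mean gives $\mathbf E\operatorname{tr}[(X_tX_t')^{-1}]=m/d$, and the same argument applies with $\bar h=2m/d$. ∎
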